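# Block-Route Words for Sparsified 2-FWL GNNs: A Short Proof of Full Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that follow the 2-FWL test pass messages over every triple of nodes. Co-Sparsify (Chen et al. 2025) keeps a triple of distinct nodes only if it lies in one biconnected component, and its main theorem says that this costs no expressive power. We give a short, complete proof of that theorem. Label each node pair by the *word* of sparse colors read along its route through the block-cut tree. One local count shows that the indicator matrices of these words span an algebra, and this is exactly the condition under which 2-FWL cannot refine a coloring. The proof never inspects the query subgraph, and its only outside ingredient is the block-cut tree. It also avoids a step of the original argument that is false as stated, namely that the two models partition node pairs in the same way.

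## 1 Introduction

The power of a GNN is commonly measured against the Weisfeiler-Leman (WL) hierarchy. Message passing between nodes is bounded by 1-WL (Xu et al. 2019; Morris et al. 2019). Message passing between node pairs reaches the stronger 2-dimensional Folklore test (2-FWL), at a cubic cost per layer (Maron et al. 2019).

Chen et al. (2025) lower this cost by discarding all 3-node interactions that do not lie in a biconnected component. Their main theorem states that the sparse and standard models detect the same subgraphs and distinguish the same graphs. Their argument separates three positions of a triple relative to a cut node, and then three positions of the query subgraph. It concludes by asserting that both models induce the same partition of node pairs. That assertion fails even on a path (Section 5), because the sparse model cannot measure distances across cut nodes. This raises a question: **why does the information missing from the pairs never matter for the graph?**

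The answer is that **the missing information can be spelled out from pairs inside blocks**. Two connected nodes are joined by a unique chain of blocks, and the sparse colors along this chain form a word. We show that words determine 2-FWL colors. For a pair $(u,v)$, we only have to examine intermediate nodes that share a block with $v$. Associativity of matrix multiplication accounts for the rest.

Our contributions are:

- We prove *both directions* of the theorem, for connected and disconnected graphs with node features, edge features and structural encodings. We use no lemma of the original paper and no characterization of 2-FWL by games, logic or homomorphism counts.
- We deduce that pairs spanning several blocks *need not be stored at all*.
- We delimit the theorem by examples. It cannot be strengthened to equal pair partitions, to equal depths, or to arbitrary structural encodings.

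## 2 Preliminaries

**Notation.** Graphs are finite, simple and undirected. We compare two graphs $G$ and $H$ on disjoint node sets. A *pair* is an element of $\Omega=V_G^2\cup V_H^2$, and it is *connected* if its nodes lie in one component. Matrices are indexed by $V_G\cup V_H$ and vanish outside $\Omega$. The adjacency matrix is $A$, and $\{\!\!\{\cdot\}\!\!\}$ denotes a multiset.

We say that $f$ *determines* $g$ if equal values of $f$ force equal values of $g$, even when one argument comes from $G$ and the other from $H$. A *coloring* is a function $f$ on pairs, or on connected pairs, that determines whether $u=v$. We write $f(v)$ for $f(v,v)$, and call $f$ *balanced* if
$$\{\!\!\{f(v)\mid v\in V_G\}\!\!\}=\{\!\!\{f(v)\mid v\in V_H\}\!\!\}.$$

**Graph Connectivity.** A *block* is a biconnected component, a bridge or an isolated node. A *link* is a pair of distinct nodes in a common block. In particular, every edge is a link.

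Join each node to the blocks that contain it. The result $F$ is a forest with one tree per component: it is the block-cut forest (Diestel 2017, Section 3.1) with the non-cut nodes added as leaves. A connected pair $(u,v)$ therefore has a unique path $u=c_0,B_1,c_1,\dots,B_k,c_k=v$ in $F$. We call $(c_0,\dots,c_k)$ its *route* and $k$ its *length*. A walk along $j$ links gives a walk of length $2j$ in $F$, which has three consequences.

- **(B1)** Every walk along links from $u$ to $v$ visits all nodes of the route, and the route is the unique shortest such walk.
- **(B2)** Distinct connected nodes are linked if and only if no third node separates them. This follows from (B1) and the fact that a block stays connected when a node is deleted.
- **(B3)** The block of a link $(u,v)$ consists of $u$, $v$ and the nodes linked to both. Such a node outside the block would give a $u$–$v$ walk in $F$ avoiding the block.

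**2-FWL GNNs.** Both models start from
$$h^{(0)}(u,v)=\big(I[u,v],\,A[u,v],\,x(u),\,x(v),\,e(u,v),\,p(u,v)\big).$$
Here $x$ is any node feature, $e$ is any symmetric edge feature (zero on non-edges), and $p$ is a structural encoding. *Injective aggregation* means that the message, update and readout maps lose no information. We may thus write
$$h^{(l+1)}(u,v)=\Big(h^{(l)}(u,v),\ \{\!\!\{(h^{(l)}(u,t),h^{(l)}(t,v))\mid t\in T(u,v)\}\!\!\}\Big).\tag{1}$$

Under the *standard rule*, $T(u,v)$ is the node set of the graph containing $u$ and $v$. The readout is the multiset of the values of all pairs of that graph.

The *sparse rule* of Chen et al. (2025) updates connected pairs only. Their neighbor sets amount to
$$T(u,v)=\begin{cases}\text{the component of }u&\text{if }u=v,\\ \text{the block of }(u,v)&\text{if }(u,v)\text{ is a link},\\ \{u,v\}&\text{otherwise.}\end{cases}\tag{2}$$
The readout is the multiset, over components $C$, of the multisets $\{\!\!\{h^{(l)}(u,v)\mid u,v\in C\}\!\!\}$.

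**Expressive Power.** A model *distinguishes* $G$ and $H$ if their readouts differ at some depth. As in the 2-FWL test, the depth is not fixed in advance. A model *detects* $Q$ if it distinguishes every graph that contains $Q$ from every graph that does not.

**Stable Colorings.** A coloring $f$ is *stable* for a rule if $f(u,v)$ determines the multiset of *messages* $(f(u,t),f(t,v))$, $t\in T(u,v)$. Each layer of (1) refines the last, so a stable coloring appears within $|\Omega|$ layers. Let $\chi$ and $\sigma$ be the stable colorings reached by the standard and sparse rules when $p$ is omitted. We need four routine facts.

- **(S1)** *A stable coloring that determines $h^{(0)}$ determines every layer of its rule.* This is induction on (1).

- **(S2)** *If $f$ is stable, then $f(u,v)$ determines $f(u)$ and $f(v)$. Moreover, $\sigma(u,v)$ determines $\sigma(v,u)$ and whether $(u,v)$ is a link.* The messages with $t=u$ and $t=v$ are recognized by their self-pair colors. Reversal holds in every layer by induction, as $T(u,v)=T(v,u)$. Distinct connected nodes are linked exactly when they are adjacent or receive more than two messages.

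- **(S3)** *If $f$ is balanced and stable for a rule, then that rule's readout of any coloring determined by $f$ agrees on $G$ and $H$.* It suffices to treat $f$ itself. The color $f(u)$ determines the row $\{\!\!\{f(u,t)\mid t\in T(u,u)\}\!\!\}$, and the standard readout is the union of the rows. Under the sparse rule, $f(u)$ determines the multiset of node colors in its component $C$ by (S2), and hence the union of their rows. Listing this union once per node lists each component's multiset $|C|$ times, and $|C|$ can be read from that multiset.

- **(S4)** *A coloring $f$ is stable for the standard rule if and only if the matrices whose entries are determined by $f$ are closed under multiplication.* These matrices are spanned by the indicators of the colors. The product of the indicators of $\alpha$ and $\beta$ counts the messages $(\alpha,\beta)$.

**Problem Setup.** The original theorem assumes *consistent initialization* without defining it. We take it to mean that both models receive the same $h^{(0)}$ and that $p$ is computable by 2-FWL, that is, determined by $\chi$.

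This covers the encoding used by Chen et al., relative random walk probabilities (RRWP), which lists powers of $D^{-1}A$ for the degree matrix $D$. Indeed, by (S2) and (S4), $\chi(u,v)$ determines $\deg u=A^2[u,u]$, so $\chi$ determines $D^{-1}A$ and its powers. Section 5 shows that some condition on $p$ is necessary.

## 3 Related Work

**Sparsified 2-FWL GNNs.** The model and the theorem are due to Chen et al. (2025), and we know of no other proof. Chen et al. (2026) quote the theorem and introduce a sparser scheme based on separation pairs. They prove that this scheme matches 2-FWL on a class containing the graphs of treewidth at most two, by reconstructing those graphs up to isomorphism.

**WL and Graph Connectivity.** Kiefer, Ponomarenko, and Schweitzer (2017) show by counting walks that 2-FWL recognizes cut nodes and pairs in a common block. They use this to reduce graph identification to the biconnected case. Kiefer and Neuen (2019) treat triconnected components, and Zhang et al. (2023) study biconnectivity for GNNs. Our Lemma 1 is in substance the recognition result of Kiefer, Ponomarenko, and Schweitzer. We prove it through the bottleneck identity for walks (Chebotarev 2011).

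**Matrix Algebras.** Fact (S4) goes back to Weisfeiler and Leman (1968). Lichter, Ponomarenko, and Schweitzer (2019) analyze the test through products of color matrices, which count colored walks. The second step of our Lemma 2 adapts the classical argument that the distance matrices of a distance-regular graph are polynomials in its adjacency matrix (Brouwer, Cohen, and Neumaier 1989).

**Position of This Work.** We add the coloring by words and the local count that makes the classical argument apply to it. No block is reconstructed, so blocks that 2-FWL fails to identify need no special treatment.

## 4 Method

We show that $\chi$ is stable for the sparse rule, and that words over $\sigma$ are stable for the standard rule. Each statement is followed by a sketch. The complete proofs are in Appendix A.

### 4.1 Recognizing Blocks

**Lemma 1 (Visibility of Blocks).** *The restriction of $\chi$ to connected pairs is stable for the sparse rule.*

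*Proof sketch.* Walk counts reveal whether $t$ separates $u$ from $v$. So $\chi$ recognizes links and can pick out the messages that (2) keeps.

### 4.2 Block-Route Words

For a connected pair with route $(c_0,\dots,c_k)$, define its *word*
$$W(u,v)=\big(\sigma(c_0);\ \sigma(c_0,c_1),\dots,\sigma(c_{k-1},c_k)\big).$$
By (S2), $W(u,v)$ determines $\sigma(u)$, $\sigma(v)$ and $W(v,u)$. Let $M_w$ be the indicator matrix of the connected pairs with word $w$, and let $\mathcal A$ be the real span of these matrices.

**Lemma 2 (Composition Across Cut Nodes).** *The space $\mathcal A$ is closed under multiplication.*

*Proof sketch.* A link at the end of a route either stays in the last block or leaves it. The last letter counts the links of the first kind. The color of the end node counts all links, so subtraction counts the second kind. Hence $\mathcal A$ is closed under multiplication by single links, and these, together with the node colors, generate $\mathcal A$.

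For a disconnected pair, set $W(u,v)=(\infty;\sigma(u),\sigma(v))$, where $\infty$ is a new symbol.

**Lemma 3 (Composition Across Components).** *If $\sigma$ is balanced, then $W$ is stable for the standard rule.*

*Proof sketch.* The new colors add the matrices that depend only on the two end colors. These absorb multiplication by $\mathcal A$. They are closed under their own products because $\sigma$ is balanced.

### 4.3 Expressive Power Study

**Theorem 4** (stated by Chen et al. 2025). *Assume injective aggregation and consistent initialization. The Co-Sparsified and standard 2-FWL GNNs distinguish exactly the same pairs of graphs. In particular, for every query subgraph $Q$, one model detects $Q$ if and only if the other does.*

*Proof sketch.* If $\chi$ is balanced, then neither model distinguishes $G$ and $H$, by Lemma 1. If $\sigma$ is balanced, then $W$ determines $\chi$ by Lemma 3. The word of $(v,v)$ is just $\sigma(v)$, so $\chi$ is balanced too.

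### 4.4 Computational Efficiency

Words contain only colors of self-pairs and links, so all other pairs can be dropped.

**Corollary 5.** *Theorem 4 remains true if the sparse model stores only self-pairs and links, restricts $T(v,v)$ to $v$ and the nodes linked to it, and reads out the multiset of self-pair values.*

On an $n$-node graph, this variant stores $n+\sum_B|B|(|B|-1)$ pairs, summed over blocks. Co-Sparsify stores $\sum_C|C|^2$, summed over components.

## 5 Examples

The following examples mark the limits of Theorem 4. Node and edge features are constant.

**Pair Partitions Differ.** Take the path on nodes $1,\dots,2K+4$, with RRWP up to the power $K\ge1$. The pairs $(1,K+2)$ and $(1,K+3)$ have equal initial features. Neither is a link, so each sparse update reads only the pair and its two self-pairs. The reflection of the path swaps $K+2$ and $K+3$, so their self-pairs always agree. By induction, the two pairs agree in every sparse layer. The standard model separates them, because it determines the powers of $A$ and hence distances.

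**Depths Differ.** Omit $p$. Take the two trees formed by attaching paths of lengths $1,1,3$ and $1,2,2$ to a center. On a tree, the readout after one sparse layer depends only on the degree sequence, which these trees share. One standard layer records the degrees at both ends of each edge. The first tree has two edges between degrees $3$ and $1$, and the second has one.

**Arbitrary Encodings Break the Equivalence.** The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with parameters $(16,6,2,2)$. Every edge of the first lies in a $K_4$, and the second has no $K_4$ (Brouwer, Cohen, and Neumaier 1989).

Call two distinct nodes *partners* if their two common neighbors are adjacent. In both graphs each node has six partners, one for each edge in its neighborhood. Partners are adjacent in the first graph and non-adjacent in the second.

Form $G$ and $H$ by attaching a leaf to every node of these two cores. Let $p(u,v)=1$ if $u$ and $v$ are leaves attached to partners, and $p(u,v)=0$ otherwise. This encoding is isomorphism-invariant. Pairs with $p=1$ have distance $3$ in $G$ and $4$ in $H$, so the standard model distinguishes the graphs.

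Now color each pair by $h^{(0)}$ and by which of its ends are leaves. This coloring is balanced. It is also stable for the sparse rule:

- For distinct core nodes, the parameters fix the messages.
- Other pairs of distinct nodes receive only the messages with $t\in\{u,v\}$.
- For self-pairs, the messages are fixed by the degrees, the $16$ nodes of each kind, and the six partners.

By (S1) and (S3), the sparse model does not distinguish $G$ and $H$.

## 6 Limitations, Future Work, and Conclusions

**Limitations:** Theorem 4 concerns injective models whose depth may grow with the input. Depth $2n^2$ suffices for all graphs with at most $n$ nodes. We make no claim about depths independent of $n$, or about trained networks.

**Future Work:** Chen et al. (2026) leave open whether their separation-pair scheme matches 2-FWL on all graphs. Our count uses the fact that blocks meet in single nodes, so that question needs a further idea.

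**Conclusions:** Co-Sparsify does not compute the 2-FWL color of every pair, but it computes letters that spell this color along the block-cut tree. This is enough for the two models to distinguish the same graphs and detect the same subgraphs.

## Appendix A: Proofs of Lemmas and Theorems

**Detailed Proof of Lemma 1.** By (S4), $\chi(u,v)$ determines the formal power series
$$g(u,v)=\sum_{k\ge0}A^k[u,v]\,z^k,$$
which is nonzero exactly for connected pairs.

Let $u\ne v$ be connected and let $t\notin\{u,v\}$. Let $\gamma$ be the series counting walks from $u$ that end at their first visit to $t$. Cutting a walk at that visit shows that $g(u,t)=\gamma\,g(t,t)$, and that $\gamma\,g(t,v)$ counts the $u$–$v$ walks through $t$. Since $g(t,t)$ is invertible,
$$t\text{ separates }u\text{ from }v\iff g(u,v)\,g(t,t)=g(u,t)\,g(t,v).$$

By (S2), this condition is decided by $\chi(u,v)$ and the message $(\chi(u,t),\chi(t,v))$. So $\chi(u,v)$ determines whether a separating third node exists. By (B2), it determines whether $(u,v)$ is a link.

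Using (B3) for links, $\chi(u,v)$ and the message of $t$ now decide whether $t$ belongs to the set (2). The sparse messages are therefore obtained by filtering the standard ones, which $\chi(u,v)$ determines. ∎

**Detailed Proof of Lemma 2.** Let $E_a$ be the diagonal indicator of the nodes with $\sigma$-color $a$, and $L_b$ the indicator of the links with $\sigma$-color $b$. Then $E_a=M_{(a)}\in\mathcal A$. Also $\mathcal AE_a\subseteq\mathcal A$, because $W(u,v)$ determines $\sigma(v)$.

*Step 1: $\mathcal AL_b\subseteq\mathcal A$.* The matrix $M_wL_b$ vanishes on disconnected pairs. At a connected pair $(u,v)$, its entry is the multiplicity of $(w,b)$ in
$$\{\!\!\{(W(u,t),\sigma(t,v))\mid t\text{ linked to }v\}\!\!\}.\tag{3}$$
So we must show that $W(u,v)$ determines (3). It determines $\sigma(v)$, and hence, by stability and (S2), the multiset
$$\{\!\!\{\sigma(t,v)\mid t\text{ linked to }v\}\!\!\}.\tag{4}$$
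If $u=v$, then $W(u,t)=(\sigma(v);\sigma(v,t))$, so (4) determines (3) by (S2).

Otherwise, let $(q,v)$ be the last link of the route and $B$ its block. The word $W(u,v)$ consists of $W(u,q)$ followed by $\sigma(q,v)$. By stability, this last letter determines
$$\{\!\!\{(\sigma(q,t),\sigma(t,v))\mid t\in B\setminus\{v\}\}\!\!\}.\tag{5}$$
Root the tree of $F$ at $u$. Then $q$ is the parent of $B$, the block $B$ is the parent of $v$, and all other blocks containing $v$ are children of $v$. Writing a dot for appending a letter, we get for every $t$ linked to $v$
$$W(u,t)=\begin{cases}W(u,q)&\text{if }t=q,\\ W(u,q)\cdot\sigma(q,t)&\text{if }t\in B\setminus\{q,v\},\\ W(u,v)\cdot\sigma(v,t)&\text{if }t\notin B.\end{cases}$$

The terms of (3) with $t\in B$ are thus read from (5), where $t=q$ is recognized by its self-pair color. For $t\notin B$, the multiset of colors $\sigma(t,v)$ is (4) minus the second entries of (5). Each of these colors determines $\sigma(v,t)$, and so its term of (3).

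*Step 2: the matrices $E_a$ and $L_b$ generate $\mathcal A$.* For a word $w=(a;b_1,\dots,b_k)$, put
$$P_w=E_aL_{b_1}\cdots L_{b_k}.$$
By Step 1, $P_w\in\mathcal A$. Its entries count the walks along $k$ links whose colors spell $w$. By (B1), $P_w$ agrees with $M_w$ on all pairs whose route has length at least $k$. So $P_w-M_w$ is a linear combination of matrices of shorter words. By induction on $k$, the $P_w$ span $\mathcal A$.

Right multiplication by each factor of $P_w$ preserves $\mathcal A$. Hence $\mathcal AP_w\subseteq\mathcal A$ for all $w$, and $\mathcal A\mathcal A\subseteq\mathcal A$. ∎

**Detailed Proof of Lemma 3.** Let $\mathcal J$ be the space of matrices of the form $X[u,v]=\bar X(\sigma(u),\sigma(v))$ on $\Omega$. Every matrix in $\mathcal A+\mathcal J$ is determined by $W$. Conversely, a matrix determined by $W$ agrees with some $X\in\mathcal J$ on the disconnected pairs, and the difference lies in $\mathcal A$. By (S4) and Lemma 2, it remains to show that $\mathcal J\mathcal J$, $\mathcal A\mathcal J$ and $\mathcal J\mathcal A$ lie in $\mathcal J$.

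Since $\sigma$ is balanced, $G$ and $H$ have the same number $n_a$ of nodes of each color $a$. For $X,Y\in\mathcal J$,
$$(XY)[u,v]=\sum_a n_a\,\bar X(\sigma(u),a)\,\bar Y(a,\sigma(v)),$$
so $XY\in\mathcal J$.

Next, let $w$ be a word whose last node has color $a$. Then
$$(M_wX)[u,v]=r(u)\,\bar X(a,\sigma(v)),\qquad r(u)=\sum_tM_w[u,t]=(M_wM_w^{\top})[u,u].$$
The transpose of a word matrix is a word matrix, so $M_wM_w^\top\in\mathcal A$ by Lemma 2. Thus $\sigma(u)$ determines $r(u)$, and $M_wX\in\mathcal J$. Transposing gives $\mathcal J\mathcal A\subseteq\mathcal J$. ∎

**Detailed Proof of Theorem 4.** We show that the following are equivalent:

1. The standard model does not distinguish $G$ and $H$.
2. The sparse model does not distinguish $G$ and $H$.
3. $\sigma$ is balanced.
4. $\chi$ is balanced.

*1 implies 4, and 2 implies 3.* By induction, each layer computed with $p$ determines the same layer computed without $p$. Each readout determines the multiset of self-pair values.

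*4 implies 1 and 2.* By consistent initialization, $\chi$ determines $h^{(0)}$. It is stable for the standard rule by definition, and for the sparse rule by Lemma 1. Apply (S1) and (S3). Since $\chi$ is stable for both rules, this also covers a standard model that uses the component-wise readout.

*3 implies 4.* The coloring $W$ determines the initial features other than $p$. Indeed, it determines $x(u)$ and $x(v)$ through the end colors. On self-pairs and links it contains $\sigma(u,v)$. Every other pair has a longer word or the symbol $\infty$, and is a non-edge between distinct nodes. By Lemma 3 and (S1), $W$ determines $\chi$. In particular $\sigma(v)$ determines $\chi(v)$, so $\chi$ is balanced.

The two models therefore distinguish the same pairs of graphs. Whether a model detects $Q$ depends only on which pairs of graphs it distinguishes, so they detect the same subgraphs. ∎

**Proof of Corollary 5.** The coloring $\chi$ recognizes links, so the filtering in Lemma 1 also makes it stable for the variant rule. If $\chi$ is balanced, the variant's readouts therefore agree by (S1).

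Conversely, suppose these readouts agree at every depth. Then the variant's stable coloring without $p$ is balanced. The proofs of Lemmas 2 and 3 use the stability of $\sigma$ only through (S2), (4) and (5), on self-pairs and links. The variant's stable coloring has all these properties. So the step "3 implies 4" applies with it in place of $\sigma$, and $\chi$ is balanced. ∎
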